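# Limits of dynamic programming and Lagrangian decomposition for discrete multi-module capacitated lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds for the two methods of Kulkarni and Bansal (2022) for discrete lot-sizing with $n$ modules and $T$ periods, without and with backlogging.

For one item with concave costs, where holding costs are given by an evaluation oracle, $\Omega(T^{n+1})$ evaluations are necessary for every fixed $n$. Their dynamic programs are therefore optimal in this model.

For two items and two modules with fixed integer capacities (distinct, and outside nine exceptional ratios), we let the Lagrangian decomposition dualize any pool of $K\le 2^{\delta T}$ valid inequalities, where $\delta>0$ is a constant. The inequalities may be nonlinear, but must separate by item and be chosen before the costs. For suitable demands and bounded integer linear costs, the pool closes none of the duality gap, and branching on variables needs $2^{\Omega(T/\log K)}$ nodes. This exponent is tight up to a factor $\log T$.

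**Keywords:** Multi-item discrete lot-sizing; Lagrangian decomposition; Branch-and-price; Sign-rank; Oracle complexity

## 1. Introduction

In discrete lot-sizing, a module (a machine or a truck) either runs at full capacity in a period or stays idle. Kulkarni and Bansal [8] introduced the version with $m$ items, $T$ periods, and $n$ modules of capacities $C_1<\dots<C_n$:

$$\text{Minimize }\sum_{i=1}^m\sum_{t=1}^T\Big(p_t^i(x_t^i)+h_t^i(s_t^i)+b_t^i(r_t^i)+\sum_{j=1}^n q_t^{i,j}y_t^{i,j}\Big)\tag{1a}$$

$$\text{s.t. }\ x_t^i+s_{t-1}^i-r_{t-1}^i=d_t^i+s_t^i-r_t^i\quad\text{for all }i,t,\tag{1b}$$

$$x_t^i=\textstyle\sum_j C_jy_t^{i,j}\quad\text{for all }i,t,\tag{1c}$$

$$\textstyle\sum_i y_t^{i,j}\le 1\quad\text{for all }j,t,\tag{1d}$$

$$y\text{ binary},\qquad x,s,r\ge0,\qquad s_0^i=r_0^i=0.\tag{1e}$$

Here $x,s,r,d$ denote production, inventory, backlog and demand. The functions $p,h,b$ are concave, and $q$ denotes setup costs. As in [8], we call this problem $m$-DLS-MC-B, write $m$-DLS-MC-WB when $r=0$ is imposed, and omit the prefix when $m=1$.

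Two methods are proposed in [8]. The first is a dynamic program (DP) that solves DLS-MC-(W)B in $O(T^{n+1})$ time for fixed $n$. The second dualizes (1d) and solves one subproblem per item. It yields a lower bound $z_{LD}$, which Remark 4 of [8] suggests using within branch-and-bound. We ask how far each method can be improved.

### 1.1. Strengthened Lagrangian decompositions

The bound $z_{LD}$ can be strengthened by dualizing further valid inequalities, provided that the relaxation still splits by item. Fix $m=n=2$, the horizon, the capacities and the demands.

A *plan* for item $i$ is a binary vector $y^i$. It determines $x^i$, and it determines $s^i$ and $r^i$ as the positive and negative parts of the net inventory. Let $Y^i$ be the set of plans, restricted to $r^i=0$ when backlogging is forbidden. Let $c^i(y^i)$ be the cost of a plan. Two plans are *compatible* if they satisfy (1d).

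A *linking inequality* is a pair $f=(f^1,f^2)$ of arbitrary functions $f^i:Y^i\to\mathbb R$ such that $f^1(y^1)+f^2(y^2)\le0$ for all compatible plans. A *pool* $F$ is a finite set of linking inequalities that includes the $2T$ constraints (1d). Its bound is

$$z_F=\sup_{\lambda\ge0}\ \sum_{i=1}^2\ \min_{y\in Y^i}\Big(c^i(y)+\sum_{f\in F}\lambda_ff^i(y)\Big).\tag{2}$$

Thus $z_{LD}\le z_F\le OPT$. Every valid cut in the variables of the Dantzig–Wolfe master problem is a linking inequality. All single-item cuts are already implied, because the subproblems in (2) are solved exactly.

A *branching tree* splits each internal node into $v\le\theta$ and $v>\theta$, where $v$ is a single variable of (1). The bound at a node is (2) with each $Y^i$ restricted by the branching decisions, and is $+\infty$ if a restricted set is empty. For integer data, the tree *proves optimality* if every leaf has a bound greater than $OPT-1$.

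We call costs *small* if $p,h,b$ are linear and all cost coefficients, including setup costs, are integers in $[0,C_2^2]$. Logarithms are to base 2.

### 1.2. Contributions of this paper

For one item, we show that $\Omega(T^{n+1})$ evaluations of the holding cost functions are necessary for every fixed $n$ (Theorem 1). This holds for randomized algorithms, for nondecreasing concave costs, and with all demand in the last period.

Our main result concerns two items and two modules with fixed integer capacities satisfying

$$C_1<C_2,\qquad C_2/\gcd(C_1,C_2)\ge6.\tag{3}$$

This condition excludes nine ratios $C_1/C_2<1$, and it holds for both capacity pairs in the multi-item experiments of [8]. We give demands such that every pool of size $K\le2^{\delta T}$ fails on some small costs in the following ways (Theorem 2):

- The bound does not improve: $z_F=z_{LD}\le OPT-\Omega(T/\log K)$. With backlogging, $z_F=0$.
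- Every branching tree that proves optimality has $2^{\Omega(T/\log K)}$ leaves.

Conversely, some pool of size at most $K$ admits trees with $T^{O(T/\log K)}$ leaves for all small costs (Theorem 3). The best worst-case total of inequalities and leaves therefore lies between $2^{\Omega(\sqrt T)}$ and $2^{O(\sqrt{T\log T})}$.

These instances are easy to solve directly: a DP over the cumulative production of both items takes $O(T^3)$ time.

*Organization of this paper.* Section 2 reviews related work. Section 3 treats one item, and Section 4 proves the lower bounds for two items. Section 5 gives the upper bound, and Section 6 concludes.

## 2. Literature review

**Discrete Capacitated Lot-Sizing.** For one module and linear costs, van Vyve [13] solved the single-item problems in $O(T\log T)$ time without backlogging and $O(T^2)$ time with it. Miller and Wolsey [9] described the multi-item convex hulls for one module by adding single-item cuts. Hence $z_{LD}=OPT$ for one module and linear costs. Theorem 2 shows that, under (3), a second module raises the necessary pool size from $T$ to $2^{\Omega(T)}$.

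Heeger and Hermelin [6] proved that minimizing the weighted number of tardy jobs is W[1]-hard in the number of distinct processing times. That problem embeds in DLS-MC-WB by treating a tardy job as a run of a module. Their lower bounds are conditional and do not determine the exponent for any fixed $n$. For divisible production with piecewise concave costs, algorithms are given by Koca et al. [7] and Papadopoulos [11].

**Lagrangian Duals with Nonlinear Linking Constraints.** Cifuentes, Dey and Xu [3] dualize redundant nonlinear constraints that separate by block, and (2) is their framework applied to (1). They close the duality gap of tree-structured binary programs with possibly exponentially many multipliers.

The closest lower bound that we know is due to Angulo and Dey [1]. They use the sign degree of parity to show that one particular family of nonlinear encodings is not universal. We also play even against odd parity. However, a single inequality can encode any fixed parity function, so a bound for arbitrary pools requires more. We hide the choice of the parity function in the costs and apply Forster's sign-rank theorem [5].

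Multipliers can also be viewed as prices. Nisan and Segal [10] proved exponential lower bounds on supporting prices for valuations with exponentially many parameters. Roughgarden and Talgam-Cohen [12] ruled out succinct prices, under complexity assumptions, when the allocation problem is harder than the individual subproblems. Our instances have $O(T)$ bounded coefficients and are polynomially solvable, so neither argument applies.

**Size of Branch-and-Bound Trees.** Dey and Shah [4] proved an exponential lower bound for uncapacitated lot-sizing. They allow general split disjunctions, and their node bound is the linear relaxation. We branch on variables and allow the much stronger node bound (2). Repeating a gap instance to force a large tree is a standard device; see, for example, [2]. The additional difficulty here is that the pool may couple the copies arbitrarily.

## 3. A lower bound for DLS-MC-WB and DLS-MC-B

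We omit the item index in this section. An algorithm receives all data explicitly except the holding costs, for which a query $(t,s)$ returns $h_t(s)$. We construct an instance whose optimal plans reach $\Omega(T^n)$ inventory levels in each of $\Omega(T)$ periods with strictly concave holding cost.

### 3.1. An instance with many optimal inventory levels

Let $T\ge12(n+1)$, $N=\lfloor T/(2n+2)\rfloor$ and $L=T-(2n+1)N\ge N$. Define

$$C_j=(T+1)^{j-1},\qquad S_k=C_1+\dots+C_k,\qquad U=TS_n,\qquad M=nU^2+1.$$

For $2\le k\le n$, let

$$\gamma_k=\frac{C_k}{S_{k-1}S_k}\le1,\qquad E_k=N\sum_{j=1}^nC_j\big(n+1-\max\{j,k\}\big)\le U.$$

We use the classical decomposition of a weighted sum of squares into Jacobi coordinates:

$$\sum_{j=1}^nC_ja_j^2=\frac1{S_n}\Big(\sum_{j=1}^nC_ja_j\Big)^2+\sum_{k=2}^n\gamma_k\Big(\sum_{j<k}C_j(a_j-a_k)\Big)^2.\tag{4}$$

To verify it, put $A=\sum_{j<k}C_ja_j$ and sum the identity

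$$A^2/S_{k-1}+C_ka_k^2=(A+C_ka_k)^2/S_k+\gamma_k(A-S_{k-1}a_k)^2$$

over $k=2,\dots,n$.

The only positive demand is $d_T=N\sum_j(n+1-j)C_j$. We first allow costs of either sign, and costs not listed are zero. The horizon consists of the following parts.

1. *Build-up*, $N$ periods. Module $j$ has setup cost $(2t-1)C_j$ in period $t$.
2. *Storage*, $L$ periods. Production costs $Mx$ and holding costs $-s^2/(LS_n)$.
3. *Phases* $k=n,n-1,\dots,1$, of $2N$ periods each. Production costs $M\min\{x,S_k-x\}$, and each module $j>k$ has setup cost $2MC_j$. In the last period of phase $k\ge2$, holding costs $-\gamma_k(s-E_k)^2$.

Finally, $h_T(s)=Ms$ and $b_T(r)=Mr$.

**Lemma 1.** *Every plan has nonnegative cost. For each $a\in\{0,\dots,N\}^n$, some plan of cost zero produces exactly $d_T$ units and holds $\sum_jC_ja_j$ units throughout storage.*

**Proof.** In a period of phase $k$, production and setup costs sum to zero if the set of running modules is empty or equals $\{1,\dots,k\}$. Otherwise they sum to at least $M$. This is immediate for other subsets of $\{1,\dots,k\}$. If modules above $k$ produce $x'\ge1$ units, the sum is at least $-Mx'+2Mx'$.

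Call a plan *regular* if it is idle in storage, uses only the two free sets in each phase, and produces $d_T$ units in total. Inventory never exceeds $U$, so the negative holding costs sum to at least $-nU^2$. Every irregular plan pays an additional $M$ or more, and so has positive cost.

Suppose a regular plan runs module $j$ exactly $a_j$ times in build-up and makes $v_k$ joint runs in phase $k$. Uniqueness of expansions in base $T+1$ gives

$$a_j+\sum_{k\ge j}v_k=(n+1-j)N\qquad\text{for all }j.\tag{5}$$

The inventory after phase $k$ is therefore $E_k+\sum_{j<k}C_j(a_j-a_k)$. By (4), the holding costs sum to $-\sum_jC_ja_j^2$. The setup costs are at least $\sum_jC_ja_j^2$, with equality if module $j$ runs in the first $a_j$ periods.

For any $a\in\{0,\dots,N\}^n$, system (5) is solved by $v_k=N+a_{k+1}-a_k\in[0,2N]$, where $a_{n+1}=0$. This gives the required plan. □

We now make the costs nonnegative and nondecreasing. Continue each quadratic along its tangent beyond $U$, and shift it to vanish at zero. Then add $Ms$ to $h_t$ for $t<T$, add $Mtx$ to every $p_t$, and add $MTr$ to $b_T$. Since $M\ge2U$, all cost functions are now nondecreasing, concave and zero at zero.

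There is no demand before period $T$, so the added linear terms sum to $MT(d_T+s_T)$. The plans of Lemma 1 have $s_T=0$ and hence remain optimal, without or with backlogging. We call the result the *base instance*.

### 3.2. Number of cost evaluations

**Theorem 1.** *Let $n\ge1$ and $T\ge12(n+1)$. Suppose a randomized algorithm returns an optimal plan with probability at least $2/3$ on every feasible instance of DLS-MC-WB with $n$ modules, $T$ periods and nondecreasing concave costs. Then it makes at least*

$$\tfrac12\lfloor T/(2n+2)\rfloor^{n+1}$$

*holding cost queries in the worst case. The same holds for DLS-MC-B.*

**Proof.** Choose a storage period $t$ and a vector $a\in\{1,\dots,N\}^n$ uniformly and independently. Put $\sigma=\sum_jC_ja_j$. The $N^n$ possible values of $\sigma$ are distinct integers in $[1,U-1]$.

Modify the base instance by replacing $h_t$ on $(\sigma-\frac12,\sigma+\frac12)$ with its chord. This preserves concavity and monotonicity. It strictly lowers $h_t(\sigma)$ and changes no other value at an integer. By Lemma 1, every optimal plan of the modified instance has $s_t=\sigma$.

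Suppose the algorithm makes at most $P$ queries, and run it on both instances with the same random bits. The $LN^n$ possible modifications affect disjoint sets of queries. So the run on the base instance queries the modified interval with probability at most $P/(LN^n)$. If it does not, both runs return the same plan.

The plan returned on the base instance has $s_t=\sigma$ with probability at most $N^{-n}\le1/6$. Hence $2/3\le P/(LN^n)+1/6$, which gives $P\ge N^{n+1}/2$. □

**Remark 1.** Together with Theorem 1 of [8], this shows that the oracle complexity of both problems is $\Theta(T^{n+1})$ for every fixed $n$. In particular, no algorithm in this model is fixed-parameter tractable in the strict sense of running in time $g(n)T^{O(1)}$.

## 4. Lower bounds for Lagrangian decomposition of 2-DLS-MC-(W)B

Fix capacities satisfying (3). We may assume that they are coprime, since multiplying capacities, demands and setup costs by a common factor multiplies the cost of every plan by that factor. Write $Q=C_2\ge6$. All cost coefficients below are at most $Q^2$, so they remain small after this scaling. Production costs are zero. We write $[u]$ for the least nonnegative residue of $u$ modulo $Q$.

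### 4.1. Testing residues with linear costs

A *day* consists of three periods, and a *stage* consists of $Q$ days. The horizon contains $S=\lfloor T/(3Q)\rfloor$ stages. Any remaining periods have zero demand and zero costs. On every day, each item has demands

$$(0,\,Q-1,\,0)\ \text{ without backlogging},\qquad(0,\,1,\,Q-2)\ \text{ with backlogging}.$$

For a word $w\in\{0,1\}^S$, define the plan $y^i(w)$ as follows:

- Module 1 runs in the first period of stage $\sigma$ exactly when $w_\sigma=1$.
- Module 2 runs in period $i$ of a day exactly when the net inventory after the second period of that day would otherwise be negative.
- There are no other runs.

The net inventory after the second period of each day lies in $[0,Q-1]$. Indeed, by induction it would lie in $[-(Q-1),Q-1]$ without that day's run of module 2. Thus $y^i(w)\in Y^i$.

It also follows that all variables of $y^i(w)$ in stage $\sigma$ are determined by $[w_1+\dots+w_{\sigma-1}]$ and $w_\sigma$. The plans $y^1(w)$ and $y^2(w')$ are compatible whenever $w$ and $w'$ have no 1 in a common position.

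A *specification* for item $i$ declares each stage $\sigma$ *open* or *closed* and assigns it a set $R_\sigma\subseteq\mathbb Z_Q$. The *permitted* runs are those of module 2 in period $i$ of a day and those of module 1 in the first period of an open stage.

For an arbitrary plan, let $u_\sigma$ be the number of runs of module 1 up to the end of stage $\sigma$. The stage is *bad* if it contains a run that is not permitted, or if $[u_\sigma]\notin R_\sigma$.

**Lemma 2.** *For each specification there are small costs and a number $\beta^i\in[0,SQ^2]$ such that every $y\in Y^i$ satisfies*

$$c^i(y)\ge\beta^i+Q\cdot\#\{\text{bad stages of }y\}.$$

*Equality holds for $y=y^i(w)$ if $w$ is zero on closed stages. With backlogging, $\beta^i=0$.*

**Proof.** Give permitted runs setup cost 0 and all other runs setup cost $Q^2$. We prove the claim stage by stage, with a constant $\beta_\sigma\in[0,Q(Q-1)/2]$ for stage $\sigma$.

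A stage containing a run that is not permitted costs at least $Q^2\ge\beta_\sigma+Q$. Suppose stage $\sigma$ has no such run. Then cumulative production is congruent to $\rho=C_1u_\sigma$ at the end of each of its periods.

Let $\chi$ be the indicator function of $\mathbb Z_Q\setminus C_1R_\sigma$. Since $C_1$ is invertible modulo $Q$, the stage is bad exactly when $\chi(\rho)=1$. Number its days $j=1,\dots,Q$, and let $I_j$ be the net inventory after the second period of day $j$. Rates not given below are zero.

*Without backlogging.* Here $I_j\equiv\rho+j$, so $I_j\ge[\rho+j]$, with equality for $y^i(w)$. In the second period of day $j$, charge the holding rate

$$\eta_j=1+\chi(-j-1)-\chi(-j)\in\{0,1,2\}.$$

Shifting the summation index gives

$$\sum_j\eta_j[\rho+j]=\frac{Q(Q-1)}2+\sum_j\chi(-j)\big([\rho+j-1]-[\rho+j]\big)=\beta_\sigma+Q\chi(\rho),$$

where $\beta_\sigma=Q(Q-1)/2-\sum_j\chi(j)$.

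*With backlogging.* Here $I_j\equiv\rho+j-2$. On each day with $\chi(1-j)=1$, charge backlogging rate $Q$ in the second period and holding rate $Q$ in the third. Such a day costs

$$Q\big((-I_j)^++(I_j-Q+2)^+\big).$$

If $\chi(\rho)=1$, the day $j\equiv1-\rho$ is charged and has $I_j\equiv-1$, so it costs at least $Q$. For $y^i(w)$ we have $I_j\in[0,Q-1]$. Hence the day $j\equiv1-\rho$ costs exactly $Q\chi(\rho)$, and all other days cost nothing. We take $\beta_\sigma=0$. □

### 4.2. Hiding a parity function in the costs

A *cell* consists of $Q-1$ stages. For a key bit $a$, a choice bit $v$ and a carry bit $\omega$, define words of length $Q-1$ by

$$W(a,0,\omega)=(0,0,1,0,0,\,0,\dots,0),\qquad W(a,1,\omega)=(1,a,0,a,a,\,a\omega,\dots,a\omega).$$

Starting from $3\omega$, the running sums of these words are given in Table 1.

**Table 1.** Running sums after stage $\pi$ of a cell.

| $(\omega,v)$ | $a=0$: $\pi=1,2$ | $\pi\ge3$ | $a=1$: $\pi=1$ | $\pi=2$ | $\pi=3$ | $\pi=4$ | $\pi\ge5$ |
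|---|---|---|---|---|---|---|---|
| (0,0) | 0 | 1 | 0 | 0 | 1 | 1 | 1 |
| (0,1) | 1 | 1 | 1 | 2 | 2 | 3 | 4 |
| (1,0) | 3 | 4 | 3 | 3 | 4 | 4 | 4 |
| (1,1) | 4 | 4 | 4 | 5 | 5 | 6 | $\pi+2$ |

In every case the final sum is congruent to $1+3(\omega\oplus av)$ modulo $Q$.

In a cell with key bit 1, all stages are open. In a cell with key bit 0, only stages 1 and 3 are open. A cell also has an *offset* $o$. The set $R_\sigma$ of each of its stages consists of the entries of the corresponding column of Table 1, increased by $o$.

**Lemma 3.** *Suppose a plan enters a cell with count $u\equiv o+3\omega$ and has no bad stage in it. Then its runs of module 1 in the cell follow $W(a,v,\omega)$ for some $v\in\{0,1\}$.*

**Proof.** The first letter determines $v$, and closed stages force the letter 0. A first deviation in a later open stage would produce one of the following sums, relative to $o$:

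- for $a=0$: one of $0,2,3,5$ in stage 3;
- for $a=1$: one of $1,4$ in stage 2; $0,3,6$ in stage 3; $2,5$ in stage 4; $2,3,5,6$ in stage 5; or $2,5,\pi+1$ in stage $\pi\in[6,Q-1]$.

As $Q\ge6$, none of these is congruent to an entry of the corresponding column. □

Let $\ell\ge1$. A *block* with key $\kappa\in\{0,1\}^\ell$ consists of $\Lambda=2+\ell(Q-1)+2Q$ stages, specified as follows. All inner products are taken modulo 2.

1. One closed stage with $R_\sigma=\{0\}$.
2. Cells $e=1,\dots,\ell$, where cell $e$ has key bit $\kappa_e$ and offset $e-1$.
3. One closed *check stage*. Its set is $\{\ell\}$ for item 1 and $\{\ell+3(\langle\kappa,\mathbf 1\rangle\oplus1)\}$ for item 2.
4. Two groups of $Q$ open stages with $R_\sigma=\mathbb Z_Q$.

A *label* $\zeta\in\{0,1\}^\ell$ defines a word on the block for each item. The carry starts at 0. In cell $e$, the item follows $W(\kappa_e,v,\omega)$ and replaces $\omega$ by $\omega\oplus\kappa_ev$. Item 1 uses $v=\zeta_e$, and item 2 uses $v=1-\zeta_e$. In part 4, item $i$ places just enough ones at the start of group $i$ to return its count to 0 modulo $Q$. All other letters are zero.

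For these words, only the check stage can be bad. The final carry is $\langle\kappa,\zeta\rangle$ for item 1 and $\langle\kappa,\mathbf 1\rangle\oplus\langle\kappa,\zeta\rangle$ for item 2. So item 1 passes the check exactly when $\langle\kappa,\zeta\rangle=0$, and item 2 passes exactly when $\langle\kappa,\zeta\rangle=1$.

Place $k=\lfloor S/\Lambda\rfloor$ blocks in sequence, with keys $\alpha=(\alpha_1,\dots,\alpha_k)$. Any remaining stages are closed and have $R_\sigma=\mathbb Z_Q$. Lemma 2 gives costs $c^1_\alpha,c^2_\alpha$ and a constant $\beta_\alpha=\beta^1_\alpha+\beta^2_\alpha$. For labels $\xi=(\xi_1,\dots,\xi_k)$, let $y^i(\alpha,\xi)$ be the plan of the concatenated word, padded with zeros. The demands do not depend on $\ell$ or $\alpha$.

**Lemma 4.** *The following statements hold.*

*(i) The plans $y^1(\alpha,\xi)$ and $y^2(\alpha',\xi)$ are compatible for all $\alpha,\alpha',\xi$.*

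*(ii) Under the costs $c_\alpha$, the total cost of $y^1(\alpha,\xi)$ and $y^2(\alpha,\xi')$ is*

$$\beta_\alpha+Q\,\#\{\nu:\langle\alpha_\nu,\xi_\nu\rangle=1\}+Q\,\#\{\nu:\langle\alpha_\nu,\xi'_\nu\rangle=0\}.$$

*(iii) Under the costs $c_\alpha$, we have $OPT=\beta_\alpha+Qk$ and $z_{LD}\ge\beta_\alpha$.*

*(iv) For fixed $\alpha$, each variable of (1), evaluated at $y^i(\alpha,\xi)$, is a function of at most two linear forms over $\mathbb F_2$ in a single label $\xi_\nu$.*

**Proof.** (i) In every cell the items use opposite choice bits. Whatever the keys, a word with $v=0$ uses only position 3, and a word with $v=1$ avoids that position. In part 4 the items use different groups.

(ii) This is the equality case of Lemma 2.

(iii) Suppose that two compatible plans both have no bad stage in block $\nu$. By part 1 and Lemma 3, each follows a word $W$ in every cell. Their choice bits differ in each cell, because equal bits cause a conflict in position 1 or 3. So they follow a common label, and one of them fails the check, a contradiction.

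Lemma 2 now gives $OPT\ge\beta_\alpha+Qk$, and (i) and (ii) give equality. Taking $\lambda=0$ gives $z_{LD}\ge\beta_\alpha$.

(iv) The variables of a stage are determined by its incoming residue and its letter. In a cell, these depend only on the carry and the choice bit, which are both affine in $\xi_\nu$. In parts 3 and 4 they depend only on the final carry. Elsewhere they are constant. □

### 4.3. Keys resolved by a pool

We use the following theorem of Forster [5]. If $H$ is an $R\times R'$ matrix with entries $\pm1$, then every real matrix whose entries are nonzero and have the signs of $H$ has rank at least $\sqrt{RR'}/\|H\|$. Here $\|H\|$ is the spectral norm.

A *slice* is any pair of maps $\kappa\mapsto\alpha(\kappa)$ and $\zeta\mapsto\xi(\zeta)$ from $\{0,1\}^\ell$ to $(\{0,1\}^\ell)^k$. Given a pool $F$, a key $\kappa\ne0$ is *unresolved* in the slice if, for every $\lambda\ge0$, there are $\zeta,\zeta'$ with $\langle\kappa,\zeta\rangle=0$, $\langle\kappa,\zeta'\rangle=1$ and

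$$\sum_{f\in F}\lambda_f\Big(f^1\big(y^1(\alpha(\kappa),\xi(\zeta))\big)+f^2\big(y^2(\alpha(\kappa),\xi(\zeta'))\big)\Big)\le0.\tag{6}$$

Otherwise $\kappa$ is *resolved*.

**Lemma 5.** *A pool of size $K$ resolves at most $(K+1)^2$ keys in any slice.*

**Proof.** For $f\in F$, define

$$g_f(\zeta)=\max_{\kappa}f^1\big(y^1(\alpha(\kappa),\xi(\zeta))\big).$$

Lemma 4(i) applies even when the two items use different keys. The validity of $f$ therefore gives

$$f^2\big(y^2(\alpha(\kappa),\xi(\zeta))\big)\le-g_f(\zeta)\qquad\text{for all }\kappa,\zeta.$$

Since $\lambda\ge0$, the left side of (6) is at most $G(\zeta)-G(\zeta')$, where $G=\sum_f\lambda_fg_f$. The functions $g_f$ do not depend on $\kappa$.

If $\kappa$ is resolved, some such $G$ is larger at every $\zeta$ with $\langle\kappa,\zeta\rangle=0$ than at every $\zeta'$ with $\langle\kappa,\zeta'\rangle=1$. After subtracting a constant, $G(\zeta)$ is nonzero and has sign $(-1)^{\langle\kappa,\zeta\rangle}$ for all $\zeta$.

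Suppose $R\ge1$ keys are resolved. The resulting functions form the rows of an $R\times2^\ell$ matrix of rank at most $K+1$. Its sign matrix has orthogonal rows, and hence spectral norm $2^{\ell/2}$. Forster's theorem gives $K+1\ge\sqrt R$. □

### 4.4. Duality gap and tree size

**Theorem 2.** *Fix integer capacities satisfying (3), and consider either 2-DLS-MC-WB or 2-DLS-MC-B with the demands of Section 4.1. There is a constant $\delta>0$, depending only on the capacities, with the following property. For every $T$ and every pool $F$ of size $K\le2^{\delta T}$, there are small costs such that:*

*(a) $z_F=z_{LD}\le OPT-\delta T/\log K$. Moreover, $z_F=0$ with backlogging, and $z_F\le(1-\delta/\log K)\,OPT$ without backlogging.*

*(b) Every branching tree that proves optimality using $F$ has at least $\frac12\,2^{\delta T/\log K}$ leaves.*

**Proof.** Let $\ell=\lceil2\log(K+1)\rceil+3$. Then $\Lambda=O(\log K)$, so for sufficiently small $\delta$ we have $k\ge5\delta T/\log K$. By Lemma 5, at most a fraction $(K+1)^2/(2^\ell-1)\le1/7$ of the nonzero keys are resolved in any slice.

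Draw $\alpha_1,\dots,\alpha_k$ independently and uniformly from the nonzero keys, and use the costs $c_\alpha$.

*The root bound.* One way to sample $\alpha$ is to draw independent uniform invertible matrices $A_1,\dots,A_k$ over $\mathbb F_2$ and an independent uniform key $\kappa\ne0$, and to set $\alpha_\nu=A_\nu\kappa$. For fixed matrices, consider the slice

$$\alpha(\kappa)=(A_\nu\kappa)_{\nu=1}^k,\qquad\xi(\zeta)=(A_\nu^{-\top}\zeta)_{\nu=1}^k.$$

In every block, the inner product of key and label equals $\langle\kappa,\zeta\rangle$.

Suppose $\kappa$ is unresolved. For each $\lambda$, the two plans in (6) have total cost $\beta_\alpha$ by Lemma 4(ii). Substituting them in (2) gives $z_F\le\beta_\alpha$. By Lemma 4(iii), with probability at least $6/7$,

$$z_F=z_{LD}=\beta_\alpha=OPT-Qk.\tag{7}$$

We have $\beta_\alpha=0$ with backlogging, and $OPT=O(T)$ in both variants. So (7) implies (a) for sufficiently small $\delta$.

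*Choice of the keys.* For a label vector $\xi$ and a block $\nu$, consider the slice that replaces $\alpha_\nu$ by $\kappa$ and $\xi_\nu$ by $\zeta$, and leaves all other blocks unchanged. Call the pair $(\xi,\nu)$ resolved if $\alpha_\nu$ is resolved in this slice. The slice does not depend on $\alpha_\nu$, so each pair is resolved with probability at most $1/7$.

By Markov's inequality, the probability that more than a quarter of all pairs are resolved is at most $4/7$. We can therefore fix $\alpha$ such that (7) holds and at most a quarter of the pairs are resolved.

Call $\xi$ *typical* if $(\xi,\nu)$ is unresolved for at least $k/2$ blocks $\nu$. At least half of all label vectors are typical.

*Counting leaves.* Take a tree that proves optimality. Each solution $(y^1(\alpha,\xi),y^2(\alpha,\xi))$ belongs to exactly one leaf. By Lemma 4(iv), the label vectors belonging to a leaf form a product $\Xi_1\times\dots\times\Xi_k$.

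A condition on two linear forms that excludes some label excludes at least a quarter of all labels. Thus each $\Xi_\nu$ either equals $\{0,1\}^\ell$ or has density at most $3/4$.

Suppose that the leaf contains $\xi$, that $(\xi,\nu)$ is unresolved, and that $\Xi_\nu=\{0,1\}^\ell$. For each $\lambda$, both plans in (6) then satisfy the branching decisions of the leaf. By Lemma 4(ii), their total cost is $\beta_\alpha+Q(k-1)$. So the bound at the leaf is at most $OPT-Q$, a contradiction.

Hence a leaf containing a typical vector contains at most a fraction $(3/4)^{k/2}$ of all label vectors. The number of leaves is at least $\frac12(4/3)^{k/2}\ge\frac12\,2^{k/5}$, which proves (b). □

**Remark 2.** The pool may depend on the demands and capacities. The multipliers, the tree, and the selection of pool members at each node may also depend on the costs. The pool itself must be chosen before the costs, since otherwise the single linking inequality $c^1(y^1)+c^2(y^2)\ge OPT$ closes the gap. The theorem does not cover separation over families with more than $2^{\delta T}$ members.

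## 5. A nearly matching upper bound

We divide the horizon into windows, branch on the inventories between windows, and store inequalities for each window.

**Theorem 3.** *Fix integer capacities $C_1<C_2$. For every $T\ge2$, all integer demands for which 2-DLS-MC-(W)B is feasible, and every $K\ge2T$, there is a pool of size at most $K$ with the following property. For all small costs, some branching tree with $T^{O(T/\log K)}$ leaves proves optimality.*

**Proof.** Split the horizon into $J=\lceil T/w\rceil$ windows of at most $w$ periods. In any period, the net inventory of an item takes at most $\Gamma=(C_1+C_2)T+1$ values. Let $M$ exceed the total cost of any two plans under any small costs.

Consider a window $V$, small costs $c_V$ on its periods, and a list $\theta$ of net inventories of both items at those ends of $V$ that are interior to the horizon. Let $\mu$ be the least cost on $V$ of a compatible pair that agrees with $\theta$. Put $\mu=M$ if there is no such pair. Then

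$$\sum_{i=1}^2\Big(c_V^i(y^i)+M\cdot\mathbf 1\{y^i\text{ disagrees with }\theta\}\Big)\ge\mu\tag{8}$$

is a linking inequality, after rearrangement. Let the pool consist of (1d) and all inequalities (8). Each period has ten cost coefficients, so the pool has size at most

$$2T+T\,\Gamma^4(C_2^2+1)^{10w}.$$

Given small costs, branch on $s_t^i$ and $r_t^i$ until both net inventories are fixed at all interior window boundaries. This requires at most $\Gamma^{2(J-1)}\le\Gamma^{2T/w}$ leaves.

At a leaf, give multiplier 1 to the $J$ inequalities (8) that match the costs and the fixed inventories. The bound is then at least the sum of their right-hand sides. If one of these equals $M$, the sum exceeds $OPT$. Otherwise the minimizers for the windows concatenate to a feasible solution, so the sum is at least $OPT$.

There is a constant $c$ such that, for $K\ge T^c$, we can take $w=\Theta(\log K)$ and keep the pool size at most $K$. For $K<T^c$, use only (1d) and branch on all binary variables. This gives at most $16^T=T^{O(T/\log K)}$ leaves. □

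**Corollary 1.** *Fix capacities satisfying (3) and the demands of Section 4.1. For a pool $F$, let $L(F)$ be the maximum, over small costs, of the least number of leaves needed to prove optimality. Then*

$$2^{\Omega(\sqrt T)}\le\min_F\big(|F|+L(F)\big)\le2^{O(\sqrt{T\log T})}.$$

**Proof.** For large $T$, if $\log|F|\le\sqrt T$, then Theorem 2 gives $L(F)\ge\frac12\,2^{\delta\sqrt T}$. For the upper bound, apply Theorem 3 with $\log K=\lceil\sqrt{T\log T}\,\rceil$. □

## 6. Conclusion

We showed that the exponent $n+1$ of the single-item DPs in [8] is optimal for concave costs when holding costs are accessed through evaluations. For two items, two modules satisfying (3), and small linear costs, we determined the trade-off between cost-independent linking inequalities and branching on variables, up to a factor $\log T$ in the exponent. It remains open to remove this factor, to treat the nine ratios excluded by (3), and to allow general split disjunctions.
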